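# One Tie Can Scramble Complete Linkage on Random Ordinal Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the dissimilarities among $n$ objects be ranked in uniformly random order. With probability tending to 1, deleting one object replaces the complete-linkage hierarchy by an unrelated one: any two clusters, one from each hierarchy, overlap as independent random sets of their sizes would, up to $o(n)$ objects. With probability at least $1-1/e-o(1)$, some interchange of two consecutive ranks has the same effect. It follows from the proof that no order continuous version of complete linkage retains a balanced cluster when independent dissimilarities take $o(n^2)$ equally likely values. This bound is sharp up to a logarithmic factor.

# 1 Introduction

Single linkage and complete linkage are the two classical cluster methods that use only the rank order of the dissimilarities. The first is continuous and tends to form chains. The second avoids chains and is discontinuous. Jardine and Sibson [10] regarded discontinuity as grounds for rejecting a method, while Williams, Lance, Dale and Clifford [13] disputed their criteria. Janowitz [9] argued that metric continuity is the wrong requirement for ordinal data. He proposed *order continuity*, which asks that breaking ties in the input should only refine the output, and he called for its further study.

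Behind this dispute lies a question that axioms do not answer. Complete linkage is discontinuous only at inputs with ties, and these form a set of measure zero. Is the defect confined to contrived examples, or does it affect typical data?

We answer this when all rank orders are equally likely, which is the standard null model for ordinal data [11]. Call two hierarchies on $n$ objects *unrelated* if, roughly speaking, a cluster holding a fraction $\alpha$ of the objects in one always meets a cluster holding a fraction $\beta$ in the other in a fraction $\alpha\beta+o(1)$. Such hierarchies agree on only a third of all triples of objects, which is the chance level. We prove the following about complete linkage as $n\to\infty$.

- For almost all rank orders, deleting one prescribed object produces an unrelated hierarchy (Theorem 4.7). Agreement is lost when the clusters reach size $n^{\Theta(1/\ln\ln n)}$, and not before (Theorem 4.8).
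- For a fraction at least $1-1/e-o(1)$ of all rank orders, some interchange of two *consecutive* ranks produces an unrelated hierarchy (Theorem 5.3). Under single linkage such an interchange alters at most one level.
- Let the dissimilarities be independent and uniform on $M$ values. If $M=o(n^2)$, then with probability tending to 1 there are two tie-breakings with unrelated hierarchies. If $M/(n^2\ln n)\to\infty$, then with probability tending to 1 all tie-breakings give the same clusters (Theorem 5.4).

The instability of complete linkage on particular inputs is well known. See Carlsson and Mémoli [5], Martínez-Pérez [12], and, for ties, Fernández and Gómez [6]. The closest probabilistic work concerns noise sensitivity in the sense of [2]. Israeli and Peled [8] show that the rescaled minimum spanning tree is stable when a fraction $o(n^{-1/3})$ of the weights is resampled. Ahlberg, Deijfen and Sfragara [1] study the random greedy matching, which is essentially the first stage of complete linkage. They show that its bulk is robust to noise, although its most expensive edges are not. Our perturbations touch a fraction $2/n$ of the weights, or just two of them, and yet they change all large-scale structure.

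The proof shows that complete linkage proceeds in rounds, each close to a greedy matching of clusters of equal size. It is a familiar fact that a change in a greedy matching travels along an alternating path. We show that these paths are long, so that every round multiplies the damage by a large factor. The main difficulty is that all rounds of both computations depend on the same data.

Section 2 supplies definitions and the tools for handling this dependence. Section 3 describes the rounds, and Section 4 follows the damage. Section 5 treats ties and order continuity.

# 2 Background Material

Let $P$ be a set of $n$ objects. An *edge* is a two-element subset of $P$, and a *dissimilarity coefficient* (DC) $d$ gives each edge a nonnegative value. For disjoint sets $A,B$, the *block* $AB$ is the set of edges between them. A set $Q$ of edges *closes* at time $\ell(Q)=\max_{e\in Q}d(e)$.

Suppose $d$ has no ties. The *run* of complete linkage starts from the singletons. As the time $t$ increases, two clusters that are present merge when their block closes. The partitions that occur are the *levels* of the hierarchy $H(d)$, and $\Pi_r(d)$ denotes the level with $r$ clusters.

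A *random DC* has independent values, uniform on $[0,1]$, so its rank order is uniformly random. We write *whp* for "with probability tending to 1", assume throughout that $n$ is large, and put
$$\kappa=n^{3/\ln\ln n}=n^{o(1)}.$$

**Definition 2.1** Two hierarchies on $P$, one of which may omit one object, are *$\varepsilon$-unrelated* if they have levels $\Pi,\Pi'$ whose clusters all have at most $\kappa$ objects, and such that
$$\left|\frac{|S\cap S'|}{n}-\frac{|S|}{n}\cdot\frac{|S'|}{n}\right|\le\varepsilon \tag{2.1}$$
for every union $S$ of clusters of $\Pi$ and every union $S'$ of clusters of $\Pi'$.

Each cluster of either hierarchy is such a union or has at most $\kappa$ objects. Hence (2.1) holds for all pairs of clusters once $\kappa\le\varepsilon n$. This is a real restriction, because every binary hierarchy has a cluster of size between $n/3$ and $2n/3$.

A binary hierarchy *resolves* a triple of objects by specifying which two are joined first.

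**Lemma 2.2** *For each $\eta>0$ there is an $\varepsilon>0$ such that, for large $n$, the fraction of triples resolved alike by two $\varepsilon$-unrelated binary hierarchies is within $\eta$ of $1/3$.*

**Proof:** For each hierarchy, order the objects so that all clusters are intervals. Cut the order into $g$ intervals of size $n/g+O(\kappa)$, each a union of clusters of $\Pi$ or $\Pi'$ respectively. Label each object by its interval. By (2.1), the two sets of labels of a random ordered triple are independent up to an error $O(g^2\varepsilon)+o(1)$.

For $x<y<z$, the property that $x,y$ are joined first persists when $x$ and $z$ move right and $y$ moves left, provided their order is kept. So among increasing triples of labels, each line in direction $(1,-1,1)$ contains at most one that fails to determine the resolution. The labels therefore determine the resolution except with probability $O(1/g)$. Each resolution is uniform on its three possible values. Take $g$ large and then $\varepsilon$ small. ∎

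We shall follow either one run on a random DC or two runs together. In the latter case there are two possibilities.

- The second DC is the first with one object deleted.
- The two DCs have prescribed values on two given edges, and share independent uniform values on all the others.

Observe each run up to some time. The *state* records the merges so far and the values of all edges inside the clusters so far formed. These edges are *exposed*, and the others are *free*. When there are two prescribed edges, we consider only states in which both are exposed.

A *constraint* is a pair $(AB,t')$, where $A,B$ were present together in one run and did not merge with each other. Here $t'$ is the time at which the first of them merged, or the observation time of that run if neither has merged.

**Lemma 2.3** *Given the state, the free values are distributed as independent uniform variables conditioned on the event $E$ that $\ell(R)>t'$ for every constraint $(R,t')$.*

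**Proof:** Fix the exposed values. The recorded history implies $E$. Conversely, if $E$ holds, induction on the merges of each run shows that the next block to close is always the recorded one. ∎

The event $E$ is increasing. We use the inequality of Harris [7]: under a product measure, two increasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

The *rate* at which $Q$ closes at time $t$ is $\lim_{\theta\downarrow0}\theta^{-1}\Pr[t<\ell(Q)\le t+\theta\mid\text{state}]$.

**Lemma 2.4** *Let $Q$ consist of $q$ free edges.*

(1) *For any $s$, $\Pr[\ell(Q)\le s\mid\text{state}]\le s^q$.*

(2) *If all runs are observed to time $t$, and $t^q\le1/e$, then $Q$ closes at rate at most $2qt^{q-1}$.*

**Proof:** Part (1) is Harris's inequality. In (2) every constraint has $t'\le t$, so the values exceeding $t$ are conditionally independent and uniform on $(t,1]$. The rate is thus $(1-t)^{-1}$ times the conditional probability that exactly one edge of $Q$ exceeds $t$. The event that at most one does so is decreasing. Hence the rate is at most $t^q/(1-t)+qt^{q-1}$. Finally, $(1-t)/t\ge\ln(1/t)\ge1/q$. ∎

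The lower bound uses a conditioning device of Boppana and Spencer [3]. It allows the two runs to be observed to different times.

**Lemma 2.5** *Suppose all clusters in the state have at most $\kappa$ objects, and every constraint $(R,t')$ has $(t')^{|R|}\le n^{-0.2}$. Let $Q$ be the block of two clusters present in a run observed to time $t$, and put $q=|Q|$. Suppose that for each constraint $(R,t')$ with $R\cap Q\ne\emptyset$, the block $R$ is free and one of the following holds:*

(a) $t'\le t^{1.05}$;

(b) *at least a third of $R$ lies outside $Q$;*

(c) *$R=Q$ and $t'\le t$.*

*Then $Q$ closes at rate at least $\frac12qt^{q-1}$.*

**Proof:** Write $E=E_0\cap E_1$, where $E_1$ collects the constraints that meet $Q$. Let $C$ be the event $t<\ell(Q)\le t+\theta$. Fix the values on $Q$, apply Harris's inequality to the remaining values, and integrate. Since $E_0$ does not involve $Q$, this gives
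$$\Pr[C\cap E]\ge\Pr[E_0]\Pr[C\cap E_1].$$
Hence $\Pr[C\mid E]\ge\Pr[C]\Pr[E_1\mid C]$.

Given $C$, a constraint of type (a) fails with probability at most $(t'/t)^{|R|}\le(t')^{|R|/21}$. One of type (b) fails with probability at most $(t')^{|R|/3}$, and one of type (c) cannot fail. Each object lies in at most $\kappa$ clusters of each run, so only $n^{o(1)}$ constraints meet $Q$. Thus $\Pr[E_1\mid C]=1-o(1)$. ∎

Let $Y$ be a sum of jumps made when certain merges occur. Its *compensator* $\Lambda$ is obtained by multiplying each possible jump by its rate, summing, and integrating over time [4].

**Lemma 2.6** *Suppose all jumps lie in $[0,b]$. Each of the inequalities $Y<2\Lambda+bz$ and $Y>\Lambda/2-bz$ holds at all times with probability at least $1-e^{-z}$.*

**Proof:** On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. So $e^{(Y-2\Lambda)/b}$ and $e^{(\Lambda/2-Y)/b}$ are nonnegative supermartingales starting at 1. Apply the maximal inequality. ∎

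# 3 The Rounds of a Single Run

Put $J=\lceil3\ln n/\ln\ln n\rceil$. When an index $j$ is understood, write
$$k=2^j,\qquad m=m_j=n/k,\qquad t_j(\beta)=n^{-\beta/k^2},\qquad s_j=t_j(1.2),\qquad w_j=t_j(0.8).$$
Note that $s_{j+1}=t_j(0.3)$. For $0\le j<J$, *round $j$* is the time interval $[s_j,s_{j+1}]$. Within it we also use the clock $p=t^{k^2}$, for which $dp=k^2t^{k^2-1}dt$.

In round $j$, a cluster is *regular* if it is present at $s_j$ and has size $k$. A *double* is a cluster formed by time $w_j$ through a merge of two regular clusters. Any other cluster present in the round is a *stray*. A regular cluster still present at $w_j$ also counts as a stray from then on. A merge involving a stray always produces a stray. Let $u$ denote the number of regular clusters currently present.

**Definition 3.1** A run is *orderly* if the following hold throughout every round.

**(O1)** Every cluster $A$ present at time $t$ has $|A|\le100k$ and $t^{2k|A|}\le n^{-0.99}$.

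**(O2)** At most $n^{0.81}$ objects lie in strays.

**(O3)** If $p\le n^{-0.8}$, then $u\le4/p$. If $p\le n^{-0.99}$, then $1/u\le1/m+5p+n^{-1.05}$.

Condition (O1) at the end of round $j-1$ shows that every cluster of round $j$ has
$$|A|\ge0.825k, \tag{3.1}$$
which is trivial for $j=0$. Two clusters present together thus have $t^{|A||B|}\le n^{-0.3(0.825)^2}\le n^{-0.2}$. Also $100k\le\kappa$. So the first two hypotheses of Lemma 2.5 hold as long as the runs have been orderly.

The strays of a round are pairwise nested or disjoint. By (O2), at most $2n^{0.81}$ of them ever occur in that round.

**Theorem 3.2** *The run on a random DC with $n$ or $n-1$ objects is orderly with probability at least $1-n^{-10}$.*

**Proof:** Stop the run at the first violation. Until then Lemmas 2.4 and 2.5 are available. We show that each kind of violation has probability $O(n^{-20})$ in each round. Apart from an event of that probability, at most $n^{0.8}$ edges have value below $s_0$, and they contain no clique on 101 objects.

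*Sizes.* By (3.1), a merge creating more than $100k$ objects has a block of at least $81k^2$ edges. Fewer than $2n^2$ pairs of clusters ever occur. The compensator of such merges is therefore at most $4n^2n^{-24.3}$.

*The second part of* (O1). This is automatic when $|A|\ge1.65k$. A smaller cluster $A$ was already present at $s_j$, by (3.1). Put $q=2k|A|$, and note that $t_j(0.7)^q\le n^{-1.155}$.

At any time $t\ge t_j(0.7)$ there are at least $m/3$ doubles, by (O2). All were formed by $w_j\le t^{1.05}$. So Lemma 2.5 applies to $A$ and each double, with constraints of types (a) and (c). If $A$ survives until $t^q=n^{-0.99}$, the compensator of its merging is at least
$$\tfrac m6\left(n^{-0.99}-n^{-1.155}\right)=n^{0.01-o(1)}.$$
By Lemma 2.6 this has superpolynomially small probability.

*Condition* (O3). Two regular clusters merge at rate at most 2 per unit of $p$. Once $p\ge n^{-1.1}$ we have $s_j\le t^{1.05}$, and the rate is at least $1/2$. Such a merge raises $1/u$ by $2/(u(u-2))$, which is at most $n^{-1.5}$ while $u\ge n^{0.8}$. By Lemma 2.6, except with probability $2e^{-n^{0.1}}$, the sum of these increases stays between
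$$(p-n^{-1.1})/4-n^{-1.4}\qquad\text{and}\qquad5p+n^{-1.4}$$
while $u\ge n^{0.8}$. Initially $1/u\ge1/n$, so $u\le4/p$ in this range. When $u<n^{0.8}$, the first part of (O3) is trivial.

For the second part, (O2) gives $1/u\le1/m+n^{-1.1}$ initially. At most $n^{0.81}$ regular clusters are lost in other ways. Before a violation $u\ge n^{0.99}/7$, so each such loss raises $1/u$ by $O(n^{-1.98})$. These estimates give the stated bound.

*Condition* (O2). The strays at the start of a round $j\ge1$ were strays of the previous round. Their number can grow in only two ways. At time $w_j$ it grows by at most $4n^{0.8}$, by (O3). It also grows when a double merges with a regular cluster before $w_j$, or with another double. These merges have compensator at most $2n^2(n^{-1.6}+n^{-1.2})$, so by Lemma 2.6 there are $O(n^{0.8})$ of them. Thus there are always $O(Jn^{0.8})$ strays, each of size $n^{o(1)}$. ∎

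# 4 The Spread of Damage

Fix a constant $K$. We compare two runs, starting from a state at time $t_0$ of one of two kinds.

**(S1)** The second DC omits an object $v$. Here $t_0=s_0$, and $\{v\}$ is still present in the first run. The two runs have therefore made the same merges.

**(S2)** The second DC is obtained by interchanging prescribed values $d(ab)<d(bc)=t_0$, where $s_0\le t_0\le K/n$. The partitions at time $t_0$ differ only in that the first has $\{a,b\},\{c\}$ and the second has $\{a\},\{b,c\}$.

Through Lemma 4.6, probabilities are conditional on this starting state, and all estimates are uniform in it. We abandon the comparison as soon as a run is seen not to be orderly. Accordingly, *a bound on the probability of a failure always refers to the event that the failure occurs and both runs are orderly.*

**Definition 4.1** Let $j\ge1$. A regular cluster is *common* if it is present in both runs at $s_j$. It is *novel* if no cluster of the other run at $s_j$ contains more than half of it. All remaining clusters present at $s_j$ are *odd*.

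For $j=0$ we classify at time $t_0$ instead. The common clusters are the singletons present in both runs, and the one novel cluster is $\{v\}$ or $\{c\}$. In every round, clusters present at the time of classification are called *initial*.

A novel cluster $x$ has the following properties.

**(N1)** If $B$ is a union of initial clusters of the other run, then $|B\cap x|\le\frac23|B|$.

**(N2)** If $W$ is another initial cluster of its own run, then at least half of $xW$ is free at the time of classification.

For $j\ge1$, (N1) follows from (3.1). Property (N2) holds because the exposed edges from an object of $W$ to $x$ all lie in one cluster of the other run. For $j=0$ both are clear by inspection.

Call $x$ and $y$ *near* if there are clusters $x=C_1,C_2,\dots,C_5=y$, each seen so far in one of the runs, with consecutive ones intersecting. Repetitions are allowed. Since clusters have at most $\kappa$ objects, only $n^{o(1)}$ clusters are ever near a given one.

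**Lemma 4.2** *Let $x,y$ be regular clusters that are not near, present in one run at a time $t\ge\max\{t_0,t_j(1.1)\}$ of round $j$. They merge at rate at least $1/2$ per unit of $p$ in each of the following cases.*

(1) *$j\ge1$, $x$ is novel, and the other run is observed to any time in $[t,s_J]$.*

(2) *Both runs are observed to time $t$, and either $j=0$ or $x,y$ are both common.*

**Proof:** We check the hypotheses of Lemma 2.5 for $Q=xy$. Consider a constraint $(AB,t')$ meeting $Q$, where $A$ meets $x$ and $B$ meets $y$. Since $x,y$ are not near, $AB$ is free and $B$ is disjoint from $x$.

If $j=0$, then $Q$ is a single edge, and the constraint has type (b) or (c). Let $j\ge1$. If $t'\le s_j$, it has type (a). Otherwise $A,B$ are unions of initial clusters. If they belong to the run under consideration, we have type (c). If they belong to the other run, then in case (1) property (N1) gives type (b). In case (2) we have $A\supseteq x$ and $B\supseteq y$, so (3.1) gives type (b) or (c). ∎

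We next show that the two runs seldom repair a difference.

**Lemma 4.3** *Whp the following hold for all rounds $j\ge1$. There are at most $n^{0.82}$ odd clusters. In each run, the number of objects in novel clusters falls by at most $n^{0.82}$ from one round to the next.*

**Proof:** Let $j\ge1$. Call a double $x\cup y$ *spoiled* if $x$ is novel and some double $B\cup B'$ of the other run contains more than half of $x\cup y$. Each of $x,y,B,B'$ then meets the intersection of the two doubles. After renaming, $B$ meets $x$ and $B'$ meets $y$. Both $xy$ and $BB'$ close by time $w_j$.

Condition on the state at $s_j$, and count these quadruples using Lemma 2.4(1). If either block has an exposed edge, then $x,y$ are near. There are $n^{1+o(1)}$ such candidates, and each has probability at most $n^{-0.4}$ by (N2). There are at most $2n^2$ other candidates, and for these
$$|xy\cap BB'|=|x\cap B|\,|y\cap B'|+|x\cap B'|\,|y\cap B|\le k^2/2.$$
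Their blocks together contain at least $3k^2/2$ free edges, so each has probability at most $n^{-1.2}$. The expected number of spoiled doubles is thus $O(n^{0.8})$. Whp it is at most $n^{0.81}$ in every round.

With $O(n^{0.81})$ exceptions, then, a cluster $X$ present at $s_{j+1}$ is an unspoiled double that meets no stray of the other run. If one half of $X$ is novel, then $X$ is novel. If both halves are common, a double of the other run containing more than half of $X$ must equal $X$, so $X$ is common or novel. This last conclusion also holds for every such $X$ in round 0, where $|X|=2$.

Hence the number of odd clusters grows by $O(n^{0.81})$ per round. An object can cease to lie in a novel cluster only by entering an exceptional $X$. Both assertions follow. ∎

The next lemma is the heart of the argument.

**Lemma 4.4** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that at most $\delta m$ initial regular clusters of round $j$ are not common, where $n^{-0.01}\le\delta\le\delta_0$, and $\delta=n^{-0.01}$ if $j=0$. Put*
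$$h=\sqrt{\ln(1/\delta)},\qquad L=\lfloor h/128\rfloor.$$
*Let $N_j$ be the number of novel clusters in the two runs together. Given the state at the time of classification, $N_{j+1}\ge LN_j/4$ except with probability at most $4e^{-h/128}$.*

**Proof:** By the choice of $\delta_0$ we may assume that $h$ is large, and in particular that $L\ge4$. Put $\lambda=e^h$. Let $t_*$ be the time at which $p$ equals $p_*=\lambda/m=n^{-1+o(1)}$. Fix a novel cluster $x$, say of the first run.

*Step 1: the neighbourhood of $x$.* Form a graph on the initial clusters, identifying those that occur in both runs. Two clusters of the same run are adjacent if their block closes by $t_*$.

By a *path* we mean a path $x=y_0,y_1,\dots,y_i$ in this graph with $y_1,\dots,y_i$ distinct and common. Let $\mathcal B$ be the event that some path with $0\le i\le L+2$ has $y_i$ adjacent either to a non-common vertex $W\ne x$, or to one of $y_0,\dots,y_{i-2}$.

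All edges leaving a common cluster are free. There are at most $m^i$ candidate paths of length $i$, and each uses $i$ disjoint free blocks of $k^2$ edges. The extra block required by $\mathcal B$ is free and disjoint from these, with two exceptions: $i=0$ and $W$ is near $x$, or $i=1$ and $W$ meets $x$. In those cases there are $n^{o(1)}$ choices of $W$. By (N1), (N2) and (3.1), the extra block then still supplies at least $k^2/4$ new free edges.

A non-common $W$ is regular, or a stray, or (only when $j=0$) a double. Lemma 2.4(1) now gives
$$\Pr[\mathcal B]\le(L+3)\lambda^{L+2}\left(\delta mp_*+2n^{0.81}p_*^{0.825}+np_*^2+n^{o(1)}p_*^{1/4}\right).$$
The last term also covers adjacency to $y_0,\dots,y_{i-2}$. The bracket is at most $2\delta\lambda$. Since $\delta=e^{-h^2}$ and $L\le h/128$, we obtain $\Pr[\mathcal B]\le e^{-h}$.

If $\mathcal B$ fails, no endpoint of a path of length at most $L$ lies in a triangle. The initial clusters inside any cluster at time $t_*$ form a clique. So by time $t_*$ such an endpoint has joined at most one other initial cluster in each run, and that cluster is common or is $x$.

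*Step 2: the trail.* Put $y_0=x$. Let $y_{i+1}$ be the cluster with which $y_i$ merges in the first run if $i$ is even, and in the second run if $i$ is odd. At any time, follow this *trail* as far as the merges so far determine it, for at most $L$ steps.

If $\mathcal B$ fails, then up to time $t_*$ the trail is a path in the above sense. Indeed, by Step 1 we need only exclude $y_{i+1}=y_{i-1}$. For $i=1$ this is impossible because $x$ is not a cluster of the second run. For $i\ge2$ it is impossible because $y_{i-1}$ merges with $y_{i-2}$ in the run concerned.

Call the trail *open* if it has fewer than $L$ steps and its terms after $x$ are distinct common clusters. Its last term is then present in the run in which it is next to merge. For $\sqrt\lambda/m\le p\le p_*$, condition (O3) gives $u\ge1/(7p)$. That run therefore contains at least
$$\frac1{7p}-\delta m-n^{o(1)}\ge\frac1{8p}$$
common clusters that are not near the last term. These times are later than $t_0$, because $\lambda\to\infty$ when $j=0$.

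By Lemma 4.2, an open trail is lengthened at rate at least $1/(16p)$. If it is still open at $t_*$, then fewer than $h/128$ lengthenings have occurred, against a compensator of at least $\frac1{16}\ln\sqrt\lambda=h/32$. By Lemma 2.6 this has probability at most $e^{-h/128}$.

Outside these two failures, the doubles $X_i=y_{i-1}\cup y_i$, for $1\le i\le L$, are all present at $t_*$, alternately in the two runs.

*Step 3: survival.* Condition on a state at $t_*$ in which this is so. Until one of the $X_i$ merges, no cluster of the opposite run contains more than half of any $X_i$. This is because $X_{i-1}$ or $X_{i+1}$ contains one half of $X_i$ and misses the other. So for every other cluster $A$ in the run of $X_i$, at least half of $X_iA$ is free, and all of it is free unless $A$ is near $X_i$.

By Lemma 2.4(2), the compensator for a merge of $X_i$ during this period, up to $s_{j+1}$, receives at most the following contributions:

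- $2n\cdot n^{-1.6}$ from free blocks with regular clusters before $w_j$;
- $2n\cdot n^{-1.2}$ from free blocks with doubles;
- $4n^{0.81}n^{-0.99}$ from free blocks with strays, by (O1);
- $n^{o(1)}n^{-0.495}$ from near clusters, again by (O1).

Except with probability $Ln^{-0.17}$, all the $X_i$ therefore survive to $s_{j+1}$, where they are novel.

Thus $x$ yields $L$ novel clusters except with probability $2e^{-h/128}$. By Markov's inequality, at least half of the novel clusters do so, except with probability $4e^{-h/128}$. A double lies on at most two of their trails, since it determines the trail once a direction is chosen. ∎

Put $J_1=\lceil2.5\ln n/\ln\ln n\rceil$.

**Lemma 4.5** *For each $\zeta>0$ there is a $\gamma>0$ such that, except with probability $\zeta+o(1)$, one of the two runs has at least $\gamma m_j$ novel clusters in every round $j\ge J_1$.*

**Proof:** Put $\nu_j=N_j/m_j$ and $\delta_j'=\max\{2\nu_j,n^{-0.01}\}$, and fix $\delta_*\le\delta_0$. By Lemma 4.3, we may apply Lemma 4.4 with $\delta=\delta_j'$ as long as $\delta_j'\le\delta_*$. Each successful round multiplies $\nu_j$ by at least $L/2\ge2$.

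Before the first failure, $\nu_j$ visits each dyadic range at most once. The probability of a failure is therefore at most
$$4Je^{-\sqrt{0.01\ln n}/128}+\sum_{i\ge0}4e^{-\sqrt{\ln(2^i/\delta_*)}/128}.$$
This is at most $o(1)+\zeta$ if $\delta_*$ is small enough.

We start from $\nu_0=1/n$. While $\nu_j\le\exp(-(\ln n)^{0.9})$, the multiplier is at least $(\ln n)^{0.44}$. So this phase lasts at most $1+\ln n/(0.44\ln\ln n)$ rounds. At most $2(\ln n)^{0.9}$ further rounds bring $\nu_j$ above $\delta_*/2$, and this happens before round $J_1$. One run then has at least $\delta_*n/4$ objects in novel clusters. By Lemma 4.3 we may take $\gamma=\delta_*/5$. ∎

It remains to pass from a small fraction of novel clusters to a complete loss of agreement. For this we reveal the future of one run in advance.

**Lemma 4.6** *For each $\varepsilon>0$, the probability that both runs are orderly and their hierarchies are not $\varepsilon$-unrelated tends to $0$.*

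**Proof:** Take $\gamma$ from Lemma 4.5, and put $\eta=\min\{\gamma,\varepsilon^2/4\}$. We treat the event that the second run has the novel clusters. The other event is handled in the same way.

Observe the first run up to $s_J$, and then follow the second from $s_{J_1}$ onward. Stop if one of its rounds begins with fewer than $\gamma m$ novel clusters. Fix a union $S$ of clusters of the first run at $s_J$. For the current clusters $B$ of the second run, put
$$f(B)=\frac{|B\cap S|}{|B|},\qquad V=\min_\mu\frac1n\sum_B|B|\,(f(B)-\mu)^2.$$
The minimizing $\mu$ does not change with time, and equals $|S|/n+O(1/n)$. We have $V\le1/4$, and no merge increases $V$. A merge of regular clusters $x,y$ lowers it by $(f(x)-f(y))^2/(2m)$.

Suppose $V\ge\eta$ at a time of round $j$ with $n^{-1.1}\le p\le\eta/(20m)$. By (O3), the regular clusters present cover all but $\eta n/3$ objects, so at least $\gamma m/2$ of them are novel. For each such $x$,
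$$\frac1m\sum_y(f(x)-f(y))^2\ge V-\frac\eta2\ge\frac\eta2,$$
where $y$ ranges over the regular clusters that are present and not near $x$.

Let $Y$ be the total decrease of $V$ caused by merges of such pairs $x,y$. By Lemma 4.2(1), and since each pair is counted at most twice, its compensator grows by at least $\gamma\eta m/32$ per unit of $p$. This amounts to at least $\gamma\eta^2/800$ per round.

Now $J-J_1\to\infty$. If we reach $s_J$ with $V\ge\eta$, the compensator is therefore at least 4, whereas $Y\le1/4$. All jumps are at most $1/(4m_J)$, so by Lemma 2.6 this has probability at most $e^{-4m_J}$. By (3.1) there are at most $2^{m_J/0.825}\le e^{m_J}$ choices of $S$.

So, outside an event of probability $o(1)$, if we reach $s_J$ then $V<\eta$ for every $S$. For any union $S'$ of clusters of the second run at $s_J$, the Cauchy–Schwarz inequality gives
$$\bigl||S\cap S'|-\mu|S'|\bigr|\le n\sqrt V\le\varepsilon n/2.$$
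This implies (2.1). Finally, let $\zeta\to0$ in Lemma 4.5. ∎

Write $d-v$ for the restriction of $d$ to $P\setminus\{v\}$.

**Theorem 4.7** *Let $d$ be a random DC, $v$ a prescribed object, and $\varepsilon>0$. Then whp $H(d)$ and $H(d-v)$ are $\varepsilon$-unrelated.*

**Proof:** Condition (S1) holds with probability at least $1-n^{-0.2}$. Apply Theorem 3.2 and Lemma 4.6. ∎

In particular, (2.1) holds for the levels with $r\le n^{1-3/\ln\ln n}$ clusters. This scale is correct up to the constant 3.

**Theorem 4.8** *Let $d$ be a random DC and $v$ a prescribed object. Whp, for every $r$ with $n^{1-0.1/\ln\ln n}\le r<n$, the clusters belonging to both $\Pi_r(d)$ and $\Pi_r(d-v)$ cover all but $o(n)$ objects.*

**Proof:** Start from (S1), and stop at any violation of orderliness. Call a cluster *lone* when it is present in just one run. Let $D_j$ be the largest number of lone clusters at any time up to $s_j$, so that $D_0=1$.

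Consider round $j$ up to time $w_j$. Two clusters present in both runs merge in both or in neither. Hence the number of lone regular clusters increases only when a regular cluster merges into a stray, and it stays at most $D'=D_j+2n^{0.81}$. For the same reason there are at most $D'$ merges of two lone regular clusters.

The block between a lone regular cluster and a regular cluster present in both runs is free. By Lemma 2.4(2) and (O3), the expected number of merges of this kind is at most
$$2D'\int_0^1\min\{n,4/p\}\,dp=O(D'\ln n).$$
Every other lone cluster of the round is a stray, or a double that has entered a stray in the other run. Therefore
$$\mathbb E D_{j+1}\le O(\ln n)\,(\mathbb E D_j+n^{0.81}).$$

For $J_0=\lfloor\ln n/(6\ln\ln n)\rfloor$ this gives $\mathbb E D_{J_0}\le n^{0.98}$, so whp $D_{J_0}\le n^{0.99}$. By (3.1), both runs reach $r$ clusters by time $s_{J_0}$. When the earlier one does so, the other needs at most $n^{0.99}$ further merges. All clusters involved have size $n^{o(1)}$, and the result follows. ∎

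# 5 Complete Linkage versus Order Continuity

We now turn to the smallest change that a rank order admits.

**Definition 5.1** A triple $(a,b,c)$ is a *$K$-pivot* of $d$ if $0<d(bc)-d(ab)\le K/n^2$, and the interchange of these two values satisfies (S2).

Suppose that $s_0\le d(ab)<d(bc)\le K/n$, and that the two values differ by at most $K/n^2$. Then $(a,b,c)$ is a $K$-pivot provided that $a,b,c$ are singletons just before time $d(ab)$, and no other edge at $a$, $b$ or $c$ has its value between the two.

**Lemma 5.2** *Fix $K$ and $\varepsilon$, and let $d$ be a random DC. Whp the interchange at every $K$-pivot produces a hierarchy that is $\varepsilon$-unrelated to $H(d)$.*

**Proof:** Interchanging the edges of two specified ranks preserves the distribution of $d$. There are fewer than $n^4$ pairs of ranks. By Theorem 3.2, whp the run on $d$ and all the interchanged runs are orderly.

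For each of the at most $n^3$ triples, the admissible values of $(d(ab),d(bc))$ have probability at most $K^2/n^3$. Condition on these values and on the state at $t_0=d(bc)$. By Lemma 4.6, the expected number of pivots for which both runs are orderly and the conclusion fails is $K^2\cdot o(1)$. ∎

To find pivots, consider the merges of two singletons during $[s_0,K/(2n)]$, where $K$ is large. Let $u_1,u_2,\dots$ be the numbers of singletons that they leave. In an orderly run, the number $u$ of singletons falls during this interval from $n-o(n)$ to at most $8n/K$. The $i$th merge lowers $u^2$ by $4(u_i+1)$, and at most $n^{0.81}$ singletons are lost in other ways. Hence whp
$$\sum_i\frac{4u_i}{n^2}\ge1-\frac{64}{K^2}-o(1). \tag{5.1}$$

In the next two proofs we reveal all edges in increasing order of value. At time $t$ the unrevealed values are then independent and uniform on $(t,1]$. The $2u_i$ edges from the $i$th merged pair to the remaining singletons are unrevealed at the time of that merge. Call them its *candidates*. Different merges have disjoint sets of candidates.

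**Theorem 5.3** *Let $d$ be a random DC and $\varepsilon>0$. With probability at least $1-1/e-o(1)$, there are two edges of consecutive ranks whose interchange produces a hierarchy that is $\varepsilon$-unrelated to $H(d)$.*

**Proof:** Call the $i$th merge a success if the next edge to appear is one of its candidates and appears within time $K/n^2$. A success gives a $K$-pivot whose two edges have consecutive ranks. Whp at least $n^2/3$ edges remain unrevealed throughout. While this is so, the conditional probability of success is
$$\pi_i\ge(1-e^{-K/3})\,4u_i/n^2.$$

The indicator of no success so far, multiplied by $\exp(\sum\pi_i)$ over the trials so far, is a supermartingale. By (5.1), the probability of no success is at most
$$\exp\left(-(1-e^{-K/3})(1-64/K^2)\right)+o(1).$$
Apply Lemma 5.2 and let $K\to\infty$. ∎

Following Janowitz [9], write $d_1\precsim d_2$ if every strict inequality between values of $d_1$ also holds for $d_2$. A *tie-breaking* of $d_1$ is a DC $d_2$ without ties such that $d_1\precsim d_2$.

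**Theorem 5.4** *Let $\bar d$ have independent values, uniform on $\{1,\dots,M\}$.*

(1) *If $M=o(n^2)$, then for each $\varepsilon>0$, whp $\bar d$ has two tie-breakings whose hierarchies are $\varepsilon$-unrelated. They may be chosen to differ on only two edges.*

(2) *For any $M$, with probability at least $1-2n^2\ln n/M$, all tie-breakings of $\bar d$ produce the same clusters.*

**Proof:** Write $\bar d=\lceil Md\rceil$, where $d$ is a random DC.

(1) Consider the first time that a candidate appears within time $K/n^2$ of its merge. Each unrevealed edge appears at rate at least 1. If this never happens, then by (5.1) the accumulated rate whp reaches $\sum_i2u_iK/n^2\ge K/3$. So it happens with probability at least $1-e^{-K/3}-o(1)$. Name the merged edge $ab$ and the candidate $bc$.

Among edges with values at most $K/n$, the expected number of connected sets of three edges with values within $K/n^2$ of one another is $O(K^3/n)$. So we may assume that $(a,b,c)$ is a $K$-pivot.

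The interval $(0,K/n]$ contains at most $KM/n$ multiples of $1/M$. The expected number of pairs of adjacent edges whose values straddle one of them, and differ by at most $K/n^2$, is at most $K^3M/n^2=o(1)$. So we may also assume that $\bar d(ab)=\bar d(bc)$. Then $d$ and its interchange are both tie-breakings of $\bar d$. Apply Lemma 5.2 and let $K\to\infty$.

(2) Call a merge of $A,B$ at time $t$ *contested* if, for some other cluster $C$ then present, $AC$ or $BC$ closes by $t+1/M$. Suppose the merge leaves $r\ge2$ clusters. Each of the $2(r-1)$ blocks concerned has an unrevealed edge. So the merge is contested with conditional probability at most $2(r-1)/(M(1-t))$.

At least $N=\binom{r+1}2$ edges have value at least $t$. Thus $1-t$ is at least the $N$th smallest of the numbers $1-d(e)$, whose reciprocal has mean $\binom n2/(N-1)$. Since $N-1=(r-1)(r+2)/2$, the expected number of contested merges is at most
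$$\sum_{r=2}^{n-1}\frac{2n^2}{M(r+2)}\le\frac{2n^2\ln n}{M}.$$

Suppose there is none. Assume inductively that all tie-breakings reach the same partition after the values of $\bar d$ below $i$. Join two of its clusters if their block has $\bar d$-maximum $i$. If a component of this graph had two or more blocks, the first of them to close under $d$ would give a contested merge. The graph is therefore a matching, and at value $i$ every tie-breaking performs exactly its merges. ∎

A cluster method $F$, taking DCs to ultrametrics, is *order continuous* if $d_1\precsim d_2$ implies $F(d_1)\precsim F(d_2)$ ([9], Definition 5.8). One might hope to make complete linkage order continuous by handling ties carefully and discarding a few doubtful clusters. On random data, every balanced cluster has to be discarded.

**Corollary 5.5** *Let $F$ be order continuous, and suppose that whenever $d$ has no ties, every cluster of $F(d)$ is a cluster of $H(d)$. Let $\bar d$ be as in Theorem 5.4, with $M=o(n^2)$. For each $\eta\in(0,1/2)$, whp $F(\bar d)$ has no cluster of size between $\eta n$ and $(1-\eta)n$.*

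**Proof:** A set $A$ with at least two objects is a cluster of an ultrametric $\rho$ exactly when $\rho(ab)<\rho(ac)$ for all distinct $a,b\in A$ and all $c\notin A$. These are strict inequalities. By order continuity, each cluster of $F(\bar d)$ is therefore a cluster of $H(d)$ for every tie-breaking $d$.

Apply Theorem 5.4(1) with $\varepsilon<\eta(1-\eta)$. If such a cluster has size $\alpha n$, then taking both $S$ and $S'$ in (2.1) to be this cluster gives $\alpha-\alpha^2\le\varepsilon$. Hence $\alpha\notin[\eta,1-\eta]$. ∎

**Remark 5.6** The results also apply inside a homogeneous group in structured data. Suppose all dissimilarities within a set $G$ are smaller than those from $G$ to the other objects. Complete linkage then builds the hierarchy on $G$ without reference to the rest. If the ranks within $G$ are uniformly random, Theorems 4.7, 4.8 and 5.3 hold for this part of the hierarchy, with $n=|G|$.

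# 6 Conclusion

For uniformly random ordinal data, the discontinuity of complete linkage governs the large clusters of almost every input. Theorems 4.7 and 5.3 show that the removal of one object, and often the resolution of one tie, reduces their agreement to the chance level. Theorems 4.8 and 5.4 locate the cluster size and the precision at which this happens. Corollary 5.5 shows that imposing order continuity does not rescue the method in this model.

The results are asymptotic, and no attempt was made to obtain useful constants. They do not cover average linkage or samples from a Euclidean space of fixed dimension. It would be of interest to treat those cases, and to decide whether the factor $\ln n$ in Theorem 5.4(2) is needed.
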